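# Weak Market Equilibria in Exchange Economies: No Constant Factor from Demand Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A *weak $C$-equilibrium* is a price vector together with an allocation that gives every trader her indirect utility at those prices and uses at most $C$ times the supply. For concave homogeneous utilities in Fisher economies, Garg, Kapoor and Khandekar reach any fixed $C>1$ with almost linearly many rounds of demand queries. We prove that in exchange economies with the same utilities, demand queries cannot efficiently reach any constant factor. Consider $n$ goods, at most $n$ traders, and any randomized algorithm that learns the utilities only through such queries. In the worst case,

- every constant $C$ requires $2^{n^{\Omega(1)}}$ rounds, with an exponent that depends on $C$;
- some $C=\Omega(\log\log n/\log\log\log n)$ requires superpolynomially many rounds.

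These bounds need no complexity assumption. The first persists if budgets and utilities are also relaxed by constant factors. The second is nearly tight, since for these utilities a simple algorithm reaches $C=O(\log\log n)$ in polynomially many rounds.

## 1 Introduction

Market equilibria exist under mild conditions [1] but are hard to compute. A basic algorithmic question is therefore how close to equilibrium an efficient procedure can get. In an *exchange economy*, $m$ traders sell their endowments of $n$ goods and buy the best bundles they can afford. In the special case of a *Fisher economy* the endowments are proportional, so relative incomes do not depend on prices. This paper shows that price-dependent incomes can rule out even very coarse approximation.

**Indirect utility and weak equilibria.** Garg, Kapoor and Khandekar [11] describe an equilibrium by two requirements: the allocation is feasible, and each trader gets at least her *indirect utility*, the best utility she can afford. Allowing $C$ times the supply gives their weak approximate equilibrium. When indirect utilities are convex in prices, their time-averaged tâtonnement reaches $C=1+\eta$ in $O(\eta^{-2}n\log n)$ rounds of demand queries.

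This covers Fisher economies with concave homogeneous utilities, including *resource allocation utilities* with arbitrarily many objects. They ask how far the framework extends in exchange economies. For general concave utilities in Fisher economies, Garg, Tao and Végh [10] obtain exact clearing with bundles that are optimal within a factor of two.

**Hardness of approximation.** Computing equilibria exactly or to high accuracy is PPAD-hard in exchange economies with Leontief, separable piecewise-linear, or certain CES utilities [7, 4, 5]. The separable case is hard in Fisher economies too [6]. Rubinstein [21] proved hardness for a small constant error. Deligkas et al. [8] reached any clearing error below $1/11$, and Goldberg, Hollender and Tyrovolas [12] any error below $1/3$.

These constant-error results require exactly optimal bundles. A small constant loss of utility can also be allowed [9, 12] under the PCP-for-PPAD conjecture, of which a proof has been announced [17]. We know of no published result that excludes every constant factor for exchange economies.

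**Query lower bounds.** Brouwer fixed points require exponentially many queries [14, 22]. Papadimitriou and Yannakakis [18] proved a corresponding impossibility for price adjustment. These results also concern small errors.

### 1.1 Our Contributions

**A lower bound for every constant factor.** Theorem 3.1 shows that a weak $C$-equilibrium requires about $2^{n^\beta}$ rounds of demand queries, where $\beta=C^{-O(C)}$. The hard economies have resource allocation utilities. Thus the guarantee of [11] for this class does not extend to exchange economies, whatever the algorithm and whatever the constant.

The result is an oracle lower bound. Our utilities need not have short descriptions, and we do not claim PPAD-hardness for explicitly listed utilities.

**Two upper bounds.** To calibrate the theorem we include two short arguments based on standard techniques. Exchange economies with concave homogeneous utilities admit $C=O(\log\log n)$ in polynomially many rounds. Their optimal factor is therefore $(\log\log n)^{1+o(1)}$. Fisher economies with continuous quasi-concave utilities, in which traders exhaust their budgets, admit any fixed $C>2$.

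**The method.** Raising the price of an over-demanded good enriches its owners, whose demand forces further increases. The amounts of money in this cascade can shrink geometrically while each generation still consumes a constant share of some goods. We force $K$ generations to compete for one basket, which gives excess demand of order $K$. The cascade follows a hidden path and can stop only at its end.

Hidden paths come from [14], paths with a time counter from [15], and their encoding by error-correcting codes from [22]. Pushing mass forward along the path recalls Kakutani's fixed-point-free map of the Hilbert ball [16]. Our dyadic rounding resembles the use of common prefixes in [3].

### 1.2 Organization

Section 2 gives the model and states the upper bounds. Section 3 states the main theorem, builds the hard economies, and reduces the theorem to one lemma. Section 4 proves that lemma, and Section 5 lists open questions.

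## 2 Weak Equilibria and Demand Queries

There are $m$ traders and $n\ge2$ goods. Trader $i$ has a continuous utility $u_i:\mathbb R^n_+\to\mathbb R_+$ and an endowment $w_i\in\mathbb R^n_+$, with $\sum_iw_i=\mathbf 1$. Her indirect utility at prices $\pi$ and income $e$ is
$$\widetilde u_i(\pi,e)=\max\{u_i(x)\mid x\ge0,\ \pi\cdot x\le e\}.$$
We write $|\pi|$ for the total mass of a nonnegative vector or measure. "Homogeneous" means homogeneous of degree one.

**Definition 2.1 (Weak $C$-equilibrium [11])** *Nonzero prices $\pi\ge0$ and bundles $x_i$ form a weak $C$-equilibrium if $u_i(x_i)\ge\widetilde u_i(\pi,\pi\cdot w_i)$ for all $i$ and $\sum_ix_i\le C\cdot\mathbf 1$.*

The definition in [11] also asks that $\pi\cdot\sum_ix_i\ge|\pi|$. This is automatic when optimal bundles exhaust the budget.

An algorithm knows the endowments and has unlimited computing power. In one *round* it announces nonzero prices and an income for each trader. It then learns each trader's indirect utility and her entire set of optimal bundles. Our upper bounds use only positive prices and one optimal bundle per trader.

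Given finitely many *objects* $A_{il}\in\mathbb R^n_{++}$, the *resource allocation utility* and its *unit cost* are
$$u_i(x)=\max\Big\{\sum_ly_l\ \Big|\ y\ge0,\ \sum_ly_lA_{il}\le x\Big\},\qquad c_i(\pi)=\min_l\pi\cdot A_{il}.$$
Such a utility is concave, nondecreasing and homogeneous.

**Lemma 2.2** *For resource allocation utilities:*

1. *The answers in a round at prices $\pi$ are determined by the functions $c_i$ on any neighborhood of $\pi$ in $\mathbb R^n_+$.*
2. *If $\pi$ is the price vector of a weak $C$-equilibrium, then for every $q\ge0$,*
$$\sum_i(\pi\cdot w_i)\frac{c_i(q)}{c_i(\pi)}\le C|q|.\tag{1}$$

**Proof:** By linear programming duality, $u_i(x)=\min_{q\ge0,\,q\ne0}q\cdot x/c_i(q)$. Hence $\widetilde u_i(\pi,e)=e/c_i(\pi)$, attained by buying a cheapest object.

A bundle $x$ is optimal exactly when $\pi\cdot x=e$ and the function $q\mapsto q\cdot x-e\,c_i(q)/c_i(\pi)$ is nonnegative. This function is convex and vanishes at $\pi$, so its nonnegativity can be checked near $\pi$. For part 2, sum the inequalities $q\cdot x_i\ge c_i(q)u_i(x_i)$. ∎

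### 2.1 Two Upper Bounds

Both propositions are proved in Appendix A.

**Proposition 2.3** *In an exchange economy with nonzero concave homogeneous utilities, a weak $O(\log\log n)$-equilibrium can be found in $O(n^2\log n)$ rounds.*

**Proposition 2.4** *Consider a Fisher economy with quasi-concave utilities whose optimal bundles exhaust every budget. For $0<\eta\le1$, a weak $(2+\eta)$-equilibrium can be found in $O(\eta^{-3}n\log n)$ rounds.*

## 3 A Lower Bound for Exchange Economies

**Theorem 3.1** *There is an absolute constant $\kappa$ with the following property. Let $C\ge2$, $\beta=C^{-\kappa C}$ and $n^\beta\ge2$. There is a distribution over exchange economies with $n$ goods, at most $n$ traders, fixed strictly positive endowments and resource allocation utilities, on which every algorithm using at most*
$$\frac{2^{n^\beta}}{8n}-1$$
*rounds outputs the prices of a weak $C$-equilibrium with probability at most $1/3$.*

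**Corollary 3.2** *The following worst-case bounds hold for resource allocation utilities and algorithms that succeed with probability at least $1/2$.*

1. *For some $C=\Omega(\log\log n/\log\log\log n)$, a weak $C$-equilibrium requires superpolynomially many rounds.*
2. *For any constants $C_1,C_2,C_3\ge1$, it takes $2^{n^{\Omega(1)}}$ rounds to find nonzero prices and bundles with $u_i(x_i)\ge\widetilde u_i(\pi,\pi\cdot w_i/C_1)/C_2$ for all $i$ and $\sum_ix_i\le C_3\mathbf 1$.*
3. *For any fixed $\eta\in(0,1)$, part 2 holds even if a $1-\eta$ fraction of every good is owned in equal shares.*

**Proof:** For part 1, a small enough constant in the choice of $C$ gives $1/\beta\le\sqrt{\log_2n}$, so $n^\beta\ge2^{\sqrt{\log_2n}}$. For part 2, multiplying the bundles by $C_1C_2$ gives a weak $C_1C_2C_3$-equilibrium. For part 3, use the endowments $(1-\eta)\mathbf 1/m+\eta w_i\ge\eta w_i$ and replace $C_1$ by $C_1/\eta$. ∎

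### 3.1 Templates

The construction depends on integers $h\ge2$ and $K\ge K_0$, where $K_0$ is a large absolute constant. All constants hidden in $O(\cdot)$ are absolute. Set
$$p=\lceil\log_2K\rceil,\qquad\epsilon=4^{-K},\qquad T=2^h,\qquad s=2\epsilon^{-p},\qquad D=2\epsilon^{-2p-1},$$
$$L=2(h+1)p\epsilon^{-2},\qquad\rho=\epsilon^p/L,\qquad R=\rho^{-s},$$
$$N=R^2/\epsilon^2,\qquad r=(N+1)s,\qquad\xi=(\epsilon/R)^p.$$

Let $V$ be a set of *vertices*, with one vertex $v_1$ at *time* $1$ and $T$ vertices at each of the times $2,\dots,T$. The *hidden path* $v_1,\dots,v_T$ picks one vertex at each time, uniformly and independently.

Let $\Omega=\{0,1\}^V$ have independent coordinates $\omega_v$, each equal to $1$ with probability $\rho$. Write $\|\cdot\|_p$ for the $L^p$ norm on $\Omega$. Let $E_t$ be conditional expectation given the coordinates of time at most $t$. Thus $E_0=E$, and $E_t$ is the identity for $T\le t\le\infty$. Put $E_{-1}=0$.

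For $x,y\ge0$, Taylor's formula gives $y^p\ge x^p+px^{p-1}(y-x)+|y-x|^p$. Taking $x=E_{t'}f$ and $y=E_tf$, we get
$$\|E_tf-E_{t'}f\|_p^p\le\|E_tf\|_p^p-\|E_{t'}f\|_p^p\qquad(f\ge0,\ -1\le t'\le t).\tag{2}$$

For $S\subseteq V$ define the probability density
$$o_S=\rho^{-|S|}\prod_{v\in S}\omega_v.$$
Take sets $S_1,\dots,S_N$, each with at most $s$ vertices, all of time less than $T$. Put
$$g=\frac1N\sum_lo_{S_l},\qquad f=g^{1/p}.$$
Then $0\le f,g\le R$ and $\|f\|_p=1$.

For $k=1,\dots,\epsilon^{-p}$, call the least $t$ with $\|E_tf\|_p^p\ge k\epsilon^p$ a *breakpoint* of $f$. Breakpoints lie in $[0,T-1]$. By (2),
$$\|E_tf-E_{t'}f\|_p\le\begin{cases}1&\text{always,}\\ \epsilon&\text{if }(t',t]\text{ contains no breakpoint.}\end{cases}\tag{3}$$

The *center* of an integer interval in $[0,T-1]$ is its element divisible by the highest power $2^j$ with $j\le h$. It is the only multiple of that power in the interval. So it is obtained from any point of the interval by rounding up or down to a multiple of $2^j$. The *pivots* of $f$ are its breakpoints and the centers of the closed intervals between consecutive breakpoints. There are at most $s$ pivots.

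**Definition 3.3 (Template)** *A template is a tuple $\theta=(S_1,\dots,S_N,M)$, with the $S_l$ as above, where $M$ consists of one vertex of time $t+1$ for each pivot $t$ of $f$.*

We write $f_\theta$, $g_\theta$, $M_\theta$ and $o_\theta=o_{M_\theta}$. The set $J_\theta=M_\theta\cup\bigcup_lS_l$ has at most $r$ vertices. A template behaves like a fictitious good: $f_\theta$ says who needs it and $o_\theta$ says who owns it.

Let $z_\theta\ge2$ be the least time of a vertex of $J_\theta$ off the hidden path, or $\infty$ if there is none. We say that $\theta$ *misuses* each vertex of $J_\theta$ whose time is at least $z_\theta-1$. This is the only part of the construction that depends on the path.

### 3.2 The Economy

**Traders.** A *basic function* is $E_tf_\theta$ with $t\ge0$, or $o_S$ with $|S|\le s$. This includes $o_\emptyset=1$. A *test* is a product of $p$ basic functions and an indicator $1_A$. Here $A$ is $\Omega$ or a union of at most $L$ events $\{\omega_v=1\}$.

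Tests take values in $[0,R^p]$, and there are $\exp(O((pr+L)h))$ of them. By Hoeffding's inequality and a union bound, there are $m=R^{O(p)}$ points of $\Omega$ whose empirical average $\langle\cdot\rangle$ satisfies
$$|\langle\phi\rangle-E\phi|\le\xi\qquad\text{for every test }\phi.\tag{4}$$
Fix such points and make them the traders. Write $\phi(i)$ for the value of $\phi$ at trader $i$, and $[\phi]_k=\langle|\phi|^k\rangle^{1/k}$.

Let $\delta=\xi/(R^2rNm)$, and let $Q$ be a prime in $(4hr/\delta,\,8hr/\delta]$.

**Goods and endowments.** A *main good* is a list of $D$ *user entries* and $D$ *owner entries*.

- A user entry is blank or a pair $(i,y)$, where $i$ is a trader and $y\in\{1/N,2/N,\dots,R\}$.
- An owner entry is blank or a trader.

Every such list is a good. Each nonblank owner entry gives its trader $1/(2D)$ of the good. The rest, at least one half, is owned in equal shares.

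There is also an *index good* for each point of $\mathbb F_Q^2$, owned in equal shares. Assign to the vertices distinct polynomials of degree less than $2h$ with coefficients in $\{0,1\}$. Let $H_v\subset\mathbb F_Q^2$ be the graph of the polynomial of $v$. Then $|H_v|=Q$, and distinct graphs share fewer than $2h$ points.

So far there are $R^{O(pD)}$ goods. Since $s,D=K^{O(K)}$ and $\log R=O(s(Kp+\log h))$, this number is at most $h^{K^{O(K)}}$. We may add any number of further goods, owned in equal shares.

**Utilities.** Represent each template by a price vector $q_\theta$.

- On the main goods, $q_\theta$ is a probability distribution under which all $2D$ entries are independent. A user entry is $(i,g_\theta(i))$ with probability $g_\theta(i)/(2m)$. An owner entry is $i$ with probability $o_\theta(i)/(2m)$. Entries are otherwise blank. By (4), these probabilities sum to at most one.
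- On the index goods, $q_\theta=\frac1{rQ}\sum_{v\in J_\theta}1_{H_v}$.
- On any further goods, $q_\theta=0$.

Thus $1\le|q_\theta|\le2$. Define $c_i(\pi)$ as $\epsilon|\pi|$ plus the value of the linear program
$$\begin{array}{ll}\text{maximize}&\sum_\theta\mu_\theta f_\theta(i)\\[2pt] \text{subject to}&\sum_\theta\mu_\theta q_\theta\le\pi,\qquad\mu\ge0,\\[2pt] &\mu\{\theta:\theta\text{ misuses }v\}\le\delta|\pi|\quad\text{for all }v\in V.\end{array}\tag{5}$$
The program is feasible and bounded, and its dual polyhedron does not depend on $\pi$. Minimizing over the dual vertices writes $c_i(\pi)$ as $\min_l\pi\cdot A_{il}$ with all $A_{il}\ge\epsilon\mathbf 1$. Trader $i$ has the corresponding resource allocation utility.

### 3.3 What a Query Reveals

Call $v$ *visible* at $\pi$ if every good in $H_v$ has price at least $\delta|\pi|/(rQ)$. If $v$ is not visible, the first constraint of (5) already implies
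$$\mu\{\theta:v\in J_\theta\}<\delta|\pi|.\tag{6}$$
A *probe* of $v$ reports whether $v$ is on the path. If $v=v_t$, it also reports $v_1,\dots,v_{\min(t+1,T)}$.

**Lemma 3.4** *At any nonzero $\pi$, fewer than $n$ vertices are visible. Probing them determines the answers to a round at $\pi$.*

**Proof:** Suppose $k=2r/\delta$ vertices are visible. Their graphs cover at least $kQ-hk^2>kQ/2$ goods, whose total price exceeds $|\pi|$. So fewer than $k<Q\le n$ vertices are visible.

A probe of $v$ determines which templates misuse $v$. If $v$ is off the path, they are all templates containing $v$. If $v=v_t$, they are those containing $v$ and an off-path vertex of time at most $t+1$.

A vertex that is not visible at $\pi$ stays so in a neighborhood of $\pi$, and there its constraint is redundant by (6). Hence the probes determine every $c_i$ near $\pi$, and Lemma 2.2 applies. ∎

The following main lemma is proved in Section 4.

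**Lemma 3.5** *If $\pi$ is the price vector of a weak $(K/60)$-equilibrium, then $v_T$ is visible at $\pi$.*

**Proof of Theorem 3.1.** Take $K=\max(K_0,\lceil60C\rceil)$ and $h=\lfloor n^\beta\rfloor$. For large enough $\kappa$ the construction has at most $n$ goods and traders. Pad it to exactly $n$ goods.

Simulate the algorithm by Lemma 3.4, and then probe the vertices visible at its output. This takes at most $2^{n^\beta}/8\le T/4$ probes. By Lemma 3.5, if the algorithm succeeds then $v_T$ is probed.

Initially the known prefix of the path is $v_1$. Call a probe *lucky* if it hits the path beyond the known prefix. Until the first lucky probe, each probe extends the prefix by at most one vertex. So $v_T$ cannot be probed without luck. Also until then, each unknown path vertex is conditionally uniform among at least $3T/4$ candidates. The probability of any lucky probe is therefore at most $(T/4)/(3T/4)=1/3$. ∎

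## 4 Proof of the Main Lemma

Fix $\pi$ with $|\pi|=1$ at which $v_T$ is not visible. We construct a vector $q$ that violates (1). Write
$$c(i)=c_i(\pi),\qquad e(i)=m\,\pi\cdot w_i.$$

For each template, let $\hat f_\theta=E_{z_\theta-2}f_\theta$. Let $\hat M_\theta$ be the set of vertices of $M_\theta$ of time less than $z_\theta$. All of them lie on the path.

### 4.1 A Common Mixture of Templates

Different traders may have different optimal solutions of (5). The first step replaces these by one mixture that accounts for both costs and incomes.

**Lemma 4.1** *There is a measure $\mu$ on the templates with $v_T\notin J_\theta$ such that $|\mu|\le3$ and the functions $b=\sum_\theta\mu_\theta\hat f_\theta$ and $\hat o=\sum_\theta\mu_\theta o_{\hat M_\theta}$ satisfy*
$$[(c-b)^+]_p=O(\epsilon),\qquad[(1+\hat o-4e)^+]_1=O(\epsilon).$$

**Proof:** Let $\mu^i$ solve (5) for trader $i$. Then $|\mu^i|\le1$, and the optimal value $c^0(i)=c(i)-\epsilon$ is at most $R$. Put $\bar\mu=\sum_i\mu^i$ and
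$$a(i)=\frac{2m}D\sum_{d=1}^D\pi\{\text{main goods whose }d\text{th owner entry is }i\}.$$
Then $\langle a\rangle\le2$ and $e\ge\frac12+\frac a4$. In particular $4e\ge1+a$. For a measure $\mu$ write $f_\mu=\sum_\theta\mu_\theta f_\theta$ and $o_\mu=\sum_\theta\mu_\theta o_\theta$.

*Step 1: a minimax argument.* We claim that some $\mu$ with $0\le\mu\le N\bar\mu$ satisfies
$$[(c^0-f_\mu)^+]_p+[(o_\mu-a)^+]_1=O(\epsilon).\tag{7}$$
Let $p'=p/(p-1)$. By norm duality and the minimax theorem, it suffices to fix functions $\varphi\ge0$ with $[\varphi]_{p'}\le1$ and $0\le\alpha\le1$, and to find such a $\mu$ with
$$\langle\varphi(c^0-f_\mu)\rangle+\langle\alpha(o_\mu-a)\rangle\le O(\epsilon).\tag{8}$$

Call $\theta$ *profitable* if $\langle\varphi f_\theta\rangle>\langle\alpha o_\theta\rangle+\epsilon$. Suppose the profitable templates have $\bar\mu$-mass at least $\epsilon/R$. Let $\mu$ be the restriction of $N\bar\mu$ to them. The left side of (8) is then at most $R-N\epsilon^2/R=0$.

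Suppose instead that their mass is less than $\epsilon/R$. We show that $\mu=0$ works. Let $B=\epsilon^{1-p}$. Give a user entry $(i,y)$ the score $\min(\varphi(i)y^{1/p-1},B)$, an owner entry $i$ the score $\alpha(i)$, and blank entries the score $0$.

For a main good $j$, let $U_j$ and $W_j$ be $2/D$ times the sums of its user scores and owner scores, respectively. Under $q_\theta$ their means are $\langle\min(\varphi f_\theta,Bg_\theta)\rangle$ and $\langle\alpha o_\theta\rangle$. Call $j$ *regular* if $U_j\le W_j+3\epsilon$. Then
$$\sum_{j\text{ regular}}\pi_jU_j\le\sum_j\pi_jW_j+3\epsilon=\langle\alpha a\rangle+3\epsilon.\tag{9}$$

Let $\theta$ be unprofitable, and condition $q_\theta$ on one user entry. The mean of $U-W$ is then at most $\epsilon+2B/D\le2\epsilon$, and its variance is at most $2B^2/D=\epsilon^3$. By Chebyshev's inequality, the good is regular with conditional probability at least $1-\epsilon$.

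Now expand the left side of (9) as a sum over user entries. In each term whose entry names trader $i$, use the bound $\pi\ge\sum_\theta\mu^i_\theta q_\theta$. This gives
$$\sum_{j\text{ regular}}\pi_jU_j\ge\frac{1-\epsilon}m\sum_i\ \sum_{\theta\text{ unprofitable}}\mu^i_\theta\min\big(\varphi(i)f_\theta(i),Bg_\theta(i)\big).\tag{10}$$

If $\varphi f>Bf^p$, then $f<\epsilon\varphi^{1/(p-1)}$. Hence $\varphi f_\theta\le\min(\varphi f_\theta,Bg_\theta)+\epsilon\varphi^{p'}$ everywhere. Also, the profitable templates contribute at most $\epsilon$ to each $c^0(i)$. So the right side of (10) is at least $(1-\epsilon)(\langle\varphi c^0\rangle-2\epsilon)$. With (9) and $\langle\alpha a\rangle\le2$, this gives (8) for $\mu=0$. The claim follows.

*Step 2: removing the misused vertices.* Take $\mu$ as in (7). Since $\langle o_\theta\rangle\ge1-\xi$ and $\langle a\rangle\le2$, we have $|\mu|\le3$.

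For each $v$, the templates that misuse $v$ have $\mu$-mass at most $Nm\delta=\xi/(R^2r)$. By (6), the same bound holds for the templates containing $v_T$. Delete the latter. This changes $f_\mu$ by at most $\epsilon$, so (7) still holds.

Suppose $\theta$ misuses no vertex of $J_{\theta'}$. Then
$$E[(f_\theta-\hat f_\theta)(f_{\theta'}-\hat f_{\theta'})]=0,$$
because integrating out the vertices misused by $\theta$ kills the first factor and does not affect the second. The remaining pairs $(\theta,\theta')$ have total weight at most $3\xi/R^2$. Therefore $E(f_\mu-b)^2\le3\xi$.

Each product above is a signed sum of four tests, so (4) gives $\langle(f_\mu-b)^2\rangle\le39\xi$. Since $|f_\mu-b|\le3R$, we obtain $[f_\mu-b]_p=O(R\xi^{1/p})=O(\epsilon)$.

The same argument, integrating out only the misused vertices of time at least $z_\theta$, gives $[o_\mu-\hat o]_1\le\sqrt{39\xi}=O(\epsilon)$. Combine these two estimates with (7) and $4e\ge1+a$. ∎

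### 4.2 Incomes Run Ahead of Costs

We keep $\mu$ and $b$ from Lemma 4.1. Let $y_\theta$ be the last breakpoint of $f_\theta$ that is at most $z_\theta-2$, if there is one. By taking quantiles, choose a set $P\subseteq[0,T-1]$ of at most $p/\epsilon^2$ times such that
$$\mu\{\theta:y_\theta\in I\}\le|\mu|\epsilon^2/p\quad\text{for every interval }I\text{ disjoint from }P.\tag{11}$$
Call the maximal integer intervals in $[0,T]\setminus P$ *cells*.

Round each point of $P$ up and down to a multiple of $2^j$, for each $0\le j\le h$, and add $1$ to each result. Call the resulting times in $[1,T]$ *listed*. There are at most $L$ listed times.

The *level* $\ell(S)$ of a set $S$ of path vertices is the largest listed time of a vertex in $S$, or $0$ if there is none. Put $A_0=\Omega$. For $t\ge1$, let $A_t$ be the event that $\omega_{v_\tau}=1$ for some listed $\tau\ge t$.

If $\ell(S)\ge t$, then $o_S$ is supported on $A_t$. So all templates of level *at least* $t$ give their income to $A_t$. The next lemma bounds the costs on $A_t$ by the templates of level *greater than* $t$.

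**Lemma 4.2** *For $0\le t\le T$, we have $[c\,1_{A_t}]_p\le G(t)+O(\epsilon)$, where $G(t)=\mu\{\theta:\ell(\hat M_\theta)>t\}$.*

**Proof:** We first show that
$$\|b-E_{t-1}b\|_p\le G(t)+9\epsilon.\tag{12}$$
The contribution of $\theta$ to $b-E_{t-1}b$ is $\mu_\theta(E_{z_\theta-2}-E_{t-1})f_\theta$ if $z_\theta-2\ge t$, and zero otherwise. By (3), the templates of level greater than $t$ contribute at most $G(t)$ in norm.

Let $\theta$ have level at most $t$. If it has no breakpoint in $[t,z_\theta-2]$, it contributes at most $\epsilon\mu_\theta$. Otherwise let $x$ and $y=y_\theta$ be its first and last breakpoints there.

The interval $[x,y]$ contains no point of $P$. Such a point would be a breakpoint or lie between two consecutive breakpoints in $[x,y]$. One of its roundings would then be a pivot in $[x,y]$. So $\hat M_\theta$ would contain a vertex whose time is listed and lies in $[t+1,z_\theta-1]$, contradicting the bound on the level.

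Thus $[x,y]$ lies in one cell. By (3), the contribution of $\theta$ differs in norm by at most $2\epsilon\mu_\theta$ from $\mu_\theta(E_y-E_{x-1})f_\theta$. Let $d_I$ be the sum of these last terms over the templates assigned to cell $I$, and let $\mu_I$ be their total mass. Then $\|d_I\|_p\le\mu_I$.

We use the following inequality [19]: if $p>2$ and $X,Y\in L^p$ satisfy $E[Y\mid X]=0$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.$$
Order the cells by time. Each $d_I$ after the first has conditional mean zero given the earlier ones. By induction and (11),
$$\Big\|\sum_Id_I\Big\|_p^2\le p\sum_I\mu_I^2\le|\mu|^2\epsilon^2.$$
Since $|\mu|\le3$, this proves (12).

For $t\ge1$, the event $A_t$ is independent of $E_{t-1}b$ and has probability at most $L\rho=\epsilon^p$. Hence $\|1_{A_t}E_{t-1}b\|_p\le3\epsilon$. For $t=0$ this term is zero. So in all cases $\|b\,1_{A_t}\|_p\le G(t)+12\epsilon$.

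Finally, $b^p1_{A_t}$ is a nonnegative combination of tests with total weight at most $3^p$. By (4), $[b\,1_{A_t}]_p\le\|b\,1_{A_t}\|_p+3\epsilon$. Lemma 4.1 completes the proof. ∎

### 4.3 An Over-Demanded Basket

**Proof of Lemma 3.5.** Define a measure $\nu$ on sets of path vertices. It has mass $1$ on the empty set and, in addition, mass $\mu_\theta$ on $\hat M_\theta$ for each $\theta$. Then $\sum_S\nu(S)o_S=1+\hat o$.

Lay out the mass of $\nu$ along $[0,|\nu|]$ in nonincreasing order of level. For $k=1,\dots,K$, let $\nu_k$ be the part between $2^{-k}$ and $2^{1-k}$. Let $t_k$ be the least level in its support, and put
$$g_k=2^k\sum_S\nu_k(S)o_S.$$
Then $g_k$ is supported on $A_{t_k}$ and $\langle g_k\rangle\ge1-\xi$. Moreover $\sum_k2^{-k}g_k\le1+\hat o$.

By the ordering, $G(t_k)\le2^{1-k}$. Since $\epsilon=4^{-K}$ and $K$ is large, Lemma 4.2 gives
$$[c\,1_{A_{t_k}}]_p\le3\cdot2^{-k}.\tag{13}$$

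We now merge these $K$ groups into one template. Draw $S_1,\dots,S_N$ independently from the distribution $\frac1K\sum_k2^k\nu_k$, and let $g=\frac1N\sum_lo_{S_l}$. At each trader, $g$ has mean $\frac1K\sum_kg_k$ and variance at most $R^2/N=\epsilon^2$. So we can fix an outcome with
$$\Big[g-\frac1K\sum_kg_k\Big]_1\le\epsilon.$$

The sets $S_l$ lie on the path and avoid $v_T$. Choosing $M$ on the path as well gives a template $\theta^*$ that misuses no vertex. Let $q=q_{\theta^*}$. Unit mass on $\theta^*$ is feasible for (5) at prices $q$, so $c_i(q)\ge g(i)^{1/p}$.

To absorb the errors, put
$$\chi=\min\Big(1,\frac{4e}{1+\hat o}\Big),\qquad\psi_k=\min(\chi g_k,\,Kg).$$
Then $\sum_k2^{-k}\psi_k\le4e$. Since $K^{1/p}\le2$, we also have $g^{1/p}\ge\psi_k^{1/p}/2$. By Lemma 4.1,
$$\langle\psi_k\rangle\ge\langle g_k\rangle-2^k[(1+\hat o-4e)^+]_1-[(g_k-Kg)^+]_1\ge1-\xi-O(2^K\epsilon)-K\epsilon\ge0.9.$$

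As $\psi_k$ is supported on $A_{t_k}$, Hölder's inequality and (13) give
$$\Big\langle\frac{\psi_k^{1+1/p}}c\Big\rangle\ge\frac{\langle\psi_k\rangle^{1+1/p}}{[c\,1_{A_{t_k}}]_p}\ge0.27\cdot2^k.$$
Therefore
$$\sum_i(\pi\cdot w_i)\frac{c_i(q)}{c_i(\pi)}\ \ge\ \Big\langle\frac{e\,g^{1/p}}c\Big\rangle\ \ge\ \frac18\sum_{k=1}^K2^{-k}\Big\langle\frac{\psi_k^{1+1/p}}c\Big\rangle\ >\ \frac K{30}.$$
Since $|q|\le2$, inequality (1) fails for $C=K/60$. ∎

## 5 Conclusions and Future Work

For concave homogeneous utilities, polynomially many demand queries reach any fixed factor above one in Fisher economies. In exchange economies the best factor lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log\log n)$. We have not closed this gap. It arises because merging $K$ groups at constant loss requires $p\approx\log K$.

The main open question is whether every constant factor is PPAD-hard for explicitly given utilities, for example Leontief utilities. It would also be interesting to know whether the factor two in Proposition 2.4 is optimal.

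## A Additional proofs

Both proofs use the averaging guarantee of [11, Lemma 4.4]. Let $X$ map each positive $q$ with $|q|=1$ to a vector $X(q)\ge0$ with $q\cdot X(q)=1$. Their analysis uses no other property of demand. For $0<\eta\le1$, after $O(\eta^{-2}n\log n)$ evaluations it gives a distribution on the queried prices with $\mathbb E X(q)\le(1+\eta)\mathbf 1$.

For a general nonzero $X(q)\ge0$, apply this to $X(q)/(q\cdot X(q))$ and reweight the distribution by $1/(q\cdot X(q))$. The result is a distribution with
$$\mathbb E X(q)\le(1+\eta)\,\mathbb E[q\cdot X(q)]\,\mathbf 1.\tag{14}$$

**Proof of Proposition 2.3.** The argument is in the style of online primal-dual algorithms [2]. For positive $\pi$, one round gives a cheapest bundle $a_i(\pi)$ of utility one and its cost $c_i(\pi)>0$. The function $c_i$ is nondecreasing and superadditive. Let $C=33\ln(14\ln7n)$.

To *check* $\pi$, apply (14) with $\eta=1$ to $X(q)=\sum_i(\pi\cdot w_i)a_i(q)/c_i(\pi)$. Either the averaged bundles form a weak $C$-equilibrium at $\pi$, or some queried $q$ satisfies
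$$\sum_i(\pi\cdot w_i)\frac{c_i(q)}{c_i(\pi)}>\frac C2.$$

Start with $\pi^0=\mathbf 1$ and $\Delta^0=0$. For $t=1,\dots,2n$, check $\pi^{t-1}$ and stop if the check succeeds. Otherwise take the resulting vector $q^t$ and set
$$b_i^t=(\mathbf 1/n+\Delta^{t-1})\cdot w_i,\qquad y^t=\sum_ib_i^t\,\frac{a_i(\pi^{t-1})}{c_i(\pi^{t-1})},$$
$$\Delta^t_j=q^t_j+\tfrac12\pi^{t-1}_jy^t_j,\qquad\pi^t=\pi^{t-1}+\Delta^t.$$

Suppose all $2n$ checks fail. From $|b^t|=1+|\Delta^{t-1}|$ and $|\Delta^t|=1+|b^t|/2$ we get $1\le|b^t|\le4$ and $|\pi^{2n}|\le7n$. As prices are at least one, $y^t_j\le4$. Hence $\pi^t_j/\pi^{t-1}_j\ge1+y^t_j/2\ge\exp(y_j^t/4)$, and so $\sum_ty^t_j\le4\ln7n$.

Consider
$$\Phi=\sum_{t,i}b^t_i\ln\frac{c_i(\pi^{2n})}{c_i(\pi^{t-1})}=\sum_{t,i}\Big(\sum_{\tau\le t}b^\tau_i\Big)\ln\frac{c_i(\pi^t)}{c_i(\pi^{t-1})}.$$
All terms are nonnegative. For $t\ge n$ we have $\sum_{\tau\le t}b_i^\tau\ge\pi^{t-1}\cdot w_i$. By superadditivity and $q^t\le\pi^{t-1}$, the last logarithm is at least $c_i(q^t)/(2c_i(\pi^{t-1}))$. Thus $\Phi\ge nC/4$.

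On the other hand, let $B=\sum_t|b^t|\in[2n,8n]$. Jensen's inequality and $c_i(\pi^{2n})\le\pi^{2n}\cdot a_i(\pi^{t-1})$ give
$$\Phi\le B\ln\frac{\pi^{2n}\cdot\sum_ty^t}B\le8n\ln(14\ln7n).$$
This contradicts the choice of $C$. So some check succeeds, and each takes $O(n\log n)$ rounds. ∎

**Proof of Proposition 2.4.** We spread incomes uniformly, an idea that goes back to Hildenbrand [13] and has been used in social choice [20]. Let $w_i=\lambda_i\mathbf 1$ with $\lambda_i>0$, and let $k=\lceil1/\eta\rceil$. Write $x_i(q,l)$ for an optimal bundle at prices $q$ and income $2l\lambda_i/k$.

Apply (14) to $X(q)=\frac1k\sum_{l=1}^k\sum_ix_i(q,l)$, for which $q\cdot X(q)=1+1/k$. This gives $\mathbb E X\le(1+\eta)^2\mathbf 1$. Let $\pi=\mathbb Eq$, and let $y_i$ be optimal at prices $\pi$ and income $\lambda_i$.

Draw $l$ uniformly and independently of $q$. Given $q$, the probability that $2l\lambda_i/k<q\cdot y_i$ is at most $q\cdot y_i/(2\lambda_i)$. So $y_i$ is affordable with overall probability at least $1/2$.

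Let $\bar x_i$ be the mean of $x_i(q,l)$ conditioned on this event. By quasi-concavity, $u_i(\bar x_i)\ge u_i(y_i)$. Also $\bar x_i\le2\,\mathbb E x_i(q,l)$. This is a weak $2(1+\eta)^2$-equilibrium, found in $O(\eta^{-3}n\log n)$ rounds. Replacing $\eta$ by $\eta/6$ finishes the proof. ∎
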